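# Solving the One-Bit Polyhedron in Nearly Linear Time: Preconditioned and Accelerated Kaczmarz Under Uniform Dithering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dithered one-bit samples confine a signal to a polyhedron, and consistent reconstruction asks for a point of that polyhedron. We show that this linear program costs no more than least squares, up to logarithmic factors. Let $A$ be any $n\times d$ matrix of rank $d$. Let the signal be fixed, the measurements noiseless, and the thresholds independent and uniform on an interval $[-\lambda,\lambda]$ containing the measurements. After a one-time preprocessing of $A$ alone, an accelerated Kaczmarz algorithm finds a point reproducing all $n$ bits, with probability $1-\delta$, in $\tilde O(\operatorname{nnz}(A)+d^2/\sqrt\delta)$ real arithmetic operations. Well-conditioned matrices with comparable row norms need no preprocessing. The Hoffman constant of such polyhedra can be polynomially large, so we use a different condition measure: the sum of the inverse squared distances from an interior point to all hyperplanes. Dithering makes this sum small for every preconditioned matrix, and the sum controls our algorithm. The output satisfies $\|A(\hat x-x)\|_1=O(\lambda(d+\log(1/\delta)))$, and for every $A$ no decoder can improve on the order $\lambda d$.

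## I. Introduction

The subject of this paper is the feasibility problem

$$\text{find } x'\in\mathbb R^d\quad\text{such that}\quad r_j(\langle a_j,x'\rangle-\tau_j)\ge0,\quad j\in[n].\tag{1}$$

Here the $a_j$ are the rows of a sampling matrix $A$, the $\tau_j$ are known random thresholds, and $r_j=\operatorname{sgn}(\langle a_j,x\rangle-\tau_j)$ are the bits recorded from an unknown signal $x$. The solution set $\mathcal P$ is the *one-bit polyhedron*. Two settings lead to problems of this kind:

- *One-bit sensing with abundant samples.* Comparators are cheap and fast, so $n$ can be much larger than $d$. Eamaz, Yeganegi, Needell and Soltanalian [1] proposed to use this abundance to discard structural constraints and solve (1) with randomized Kaczmarz algorithms.
- *Oversampled multi-bit quantization.* A reconstruction that agrees with all quantized frame coefficients can have error decaying as $1/n$, against $1/\sqrt n$ for linear reconstruction [2]–[4]. The price is a linear program in place of a least-squares solve.

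In both settings the matrix is often dictated by the hardware, while the dither is chosen by the designer. We ask whether the dither alone makes the linear program easy.

### A. Prior Art

Error bounds of order $1/n$ are known for consistent reconstruction with various random frames [4] and for $\ell_\infty$ regression with uniform noise [5]. Recursive estimation [3] and, for sub-Gaussian matrices, projected gradient descent [6] attain this order (the latter up to logarithms). They are not guaranteed to return a consistent point. The main recovery bounds of [1] assume that the solver does return one.

For equations, the randomized Kaczmarz algorithm (RKA) converges at a rate set by the scaled condition number [7]. For inequalities, the rates of RKA [8] and of the sampling Kaczmarz–Motzkin method [9] involve the Hoffman constant. Fast perceptron-type methods [10], [11] depend polynomially on the smallest margin. Section II-B shows that both quantities can be polynomially bad for (1), even when $A$ is well conditioned. The smoothed analysis of the perceptron in [12] perturbs the matrix itself.

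General linear programming solvers take $\tilde O(\sqrt d(\operatorname{nnz}(A)+d^2))$ operations [13], $\tilde O(nd+d^{2.5})$ operations [14], or about $n^{2.38}$ operations [15], up to logarithms of the accuracy. The second bound is nearly linear for dense matrices with $n\ge d^{1.5}$. We know of no earlier nearly linear bound for (1) that covers all aspect ratios and all matrices, even with preprocessing of $A$.

### B. Motivations and Contributions of the Paper

The program of [1] aims at a Kaczmarz method that handles deterministic matrices, is accelerated by a preconditioner computed from $A$, and has an iteration count that does not grow with the number of samples. We achieve these aims up to logarithms, for a fixed signal, noiseless measurements and uniform dither covering the dynamic range.

**1) Consistent reconstruction at the cost of least squares.** For every $A$ of rank $d$, we solve (1) exactly with probability $1-\delta$, using $\tilde O(1)$ passes over $A$ and $\tilde O(d/\sqrt\delta)$ single-row updates (Theorem 4). This requires a one-time $\tilde O(nd^2)$ preprocessing of $A$, unless $A$ is already balanced in the sense of Definition 1. For constant $\delta$, the cost per signal is $\tilde O(\operatorname{nnz}(A)+d^2)$, which matches least squares with a precomputed factorization. For balanced matrices with $n=O(d)$, it improves $d^{2.38}$ to $\tilde O(d^2)$.

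**2) An algorithm governed by all margins together.** We give a Kaczmarz method for general strictly feasible systems. Its cost depends on the sum of the inverse squared slacks of a feasible point, and not on the Hoffman constant (Theorem 1).

**3) The inverse-square property.** In coordinates determined by $A$, the dithered polyhedron contains a point for which this sum is $\tilde O(d/\delta)$ (Theorem 2). The signal itself is generally not such a point.

**4) The optimal error for every matrix.** With high probability, all consistent points within the dynamic range satisfy $\|A(x'-x)\|_1=O(\lambda d)$, with no logarithmic factor. A matching lower bound holds for each $A$ (Theorem 3).

### C. Organization and Notations

Section II describes the model and the algorithm. Section III gives the geometric guarantees, Section IV proves the running time, and Section V discusses limitations. The longer proofs are in the appendices.

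*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $s^\pm=\max\{\pm s,0\}$, and $\operatorname{nnz}$ counts nonzero entries. We fix $\delta\in(0,1/2)$ and put $L=\log(2n/\delta)$. The symbol $\tilde O$ hides powers of logarithms of the parameters. The constants $C,c>0$ may change between lines and depend at most on the balance ratio $\varrho$ defined below. Operations are counted in exact real arithmetic, with unit cost for elementary functions, rounding and standard random variables.

## II. Accelerated Barrier Kaczmarz: Bypassing the Hoffman Constant

### A. One-Bit Quantization With Uniform Thresholds

Throughout, $A\in\mathbb R^{n\times d}$ is deterministic, has rank $d$, and has no zero row. The count $n$ includes all samples, so the $m$ threshold sequences of [1] correspond to stacking $m$ copies of a matrix.

**Lemma 1.** *Let $\|Ax\|_\infty\le\lambda$, let the $\tau_j$ be independent and uniform on $[-\lambda,\lambda]$, and put $q_j=\tau_j+\lambda r_j$. Then*

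$$q=Ax+\xi,\qquad \xi_1,\dots,\xi_n\ \text{independent and uniform on }[-\lambda,\lambda].\tag{2}$$

*Moreover, the cell $\mathcal C=\{x':\|Ax'-q\|_\infty\le\lambda\}$ satisfies $\mathcal P\cap\{\|Ax'\|_\infty\le\lambda\}\subseteq\mathcal C\subseteq\mathcal P$.*

*Proof.* Let $z=\langle a_j,x\rangle$. The map $\tau_j\mapsto q_j-z$ translates $[-\lambda,z)$ onto $[-z,\lambda)$ and $(z,\lambda]$ onto $(-\lambda,-z]$, which gives (2). The $j$-th constraint of $\mathcal C$ is $0\le r_j(\langle a_j,x'\rangle-\tau_j)\le2\lambda$. Its upper bound is automatic when $|\langle a_j,x'\rangle|\le\lambda$. ∎

Model (2) also describes a non-saturating uniform quantizer of step $2\lambda$ with subtractive uniform dither. We work with (2) from now on and rescale so that $\lambda=1$. An interior point of $\mathcal C$ reproduces every sample.

### B. The Obstacle for Plain Kaczmarz

Proposition 5 of [1] states a convergence rate for (1) that depends only on the scaled condition number of $A$. Its proof takes the Hoffman constant to be the reciprocal of the least singular value. This is valid for equations but not for inequalities. For $d=1$ it would imply that one projection always solves (1).

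The gap also grows with the dimension. Let $x=0$, and let $A$ be block diagonal with $d/2$ blocks, each with rows $(1,0)$, $(\cos\theta,\sin\theta)$ and $(0,1)$, where $\theta=d^{-1/2}$. This matrix has unit rows and bounded condition number. With probability bounded away from zero, some block has

$$-\theta/10<\tau_1<0<\tau_2<\theta/10,\qquad\tau_3>1/2.$$

The first two constraints then form a thin wedge on which the second coordinate is at most $1/4$. The point $(0,1/2)$ violates one constraint by at most $\theta/2$, yet its distance from the wedge is at least $1/4$. The Hoffman constant is therefore $\Omega(\sqrt d)$, and the inradius of $\mathcal C$ is $O(d^{-1/2})$.

In this example only a few constraints are so thin. We will show that thin constraints are rare for every matrix, and we design an algorithm that pays for each of them separately.

### C. Preconditioning

Put $w_j=\|a_j\|$, $\hat a_j=a_j/w_j$, and $W=\sum_jw_j\hat a_j\hat a_j^\top$. The weight $w_j$ is the density of the $j$-th pair of walls along its normal. Thus $W$, and not $A^\top A$, is the matrix to precondition.

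**Definition 1.** The matrix $A$ is *$\varrho$-balanced* if $W$ has condition number at most $\varrho$.

Well-conditioned matrices with comparable row norms are $O(1)$-balanced, and stacking copies of $A$ does not change $\varrho$. If $A$ is $\varrho$-balanced, multiplying it by $d/(\varrho\operatorname{tr}W)$ and rescaling $x$ gives

$$\varrho^{-2}I\preceq W\preceq I,\qquad\text{and hence}\qquad w_j\le1,\quad\textstyle\sum_jw_j\le d.\tag{3}$$

For every $A$ of rank $d$, there is an invertible $T$ such that $AT$ has $W=I$, by a theorem of Lewis [16]. The row norms of $AT$ are the $\ell_1$ Lewis weights. The iteration of Cohen and Peng [17] finds a $T$ with $\varrho=O(1)$ in $\tilde O(nd^2)$ operations. Our *preprocessing* computes this $T$ and stores $T^\top a_j$ and $TT^\top a_j$ for all $j$.

### D. Accelerated Barrier Kaczmarz

Consider any system $s_i(h):=\langle b_i,h\rangle+s_i^0>0$, $i\in[N]$, whose matrix $B$ has nonzero rows and satisfies $\|B\|\le1$. For $s>0$ define

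$$\phi(s)=\tfrac12\big((1/s-1)^+\big)^2,\qquad y(s)=-\phi'(s)=(1-s)^+/s^3,$$

and put $\phi(s)=\infty$ for $s\le0$. The *energy* of the system is

$$\mathcal E=\#\{i:s_i^0<3\}+\min_h\Big[\tfrac12\|h\|^2+\sum_i\phi(s_i(h))\Big].\tag{4}$$

The algorithm keeps an iterate $h$, a running slack estimate $t_i\in(0,1]$ for each row, and the vector $f=\sum_iy(t_i)b_i$. It also keeps a list $\mathcal I$ of rows. Row $i$ is visited at the rate

$$\rho_i=4\langle b_i,h\rangle^2+\alpha_i,\qquad\alpha_i=\mathbb 1_{\{i\in\mathcal I\}}\big(10/t_i^2+4((s_i^0)^-)^2\big).\tag{5}$$

**Algorithm 1: Accelerated Barrier Kaczmarz (ABK)**

*Input:* $B$, $s^0$, and a number $E\ge2$.

*Initialize:* $h=f=0$, all $t_i=1$, and $\mathcal I=\{i:s_i^0<3\}$. Put $\Theta=11\log(640E^4)$ and $\Lambda=C_0E\Theta^2$, where $C_0$ is a large absolute constant.

At each point of a Poisson process of rate $\Lambda$ on $[0,\Theta]$:

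1. Set $h\leftarrow f+e^{-\Delta\theta}(h-f)$, where $\Delta\theta$ is the time elapsed since the previous point (or since time $0$).
2. Abort if $R:=8\|h\|^2+\sum_i\alpha_i$ exceeds $\Lambda$.
3. Select row $i$ with probability $\rho_i/\Lambda$. With the remaining probability, skip steps 4 and 5.
4. Compute $\tilde t=(\rho_it_i+s_i(h))/(\rho_i+1)$ and $\Delta y=y(\tilde t)-y(t_i)$.
5. Set $h\leftarrow h+(\Delta y/\rho_i)b_i$, $f\leftarrow f+\Delta y\,b_i$, and $t_i\leftarrow\min\{1,\tilde t\}$. Add $i$ to $\mathcal I$.

At time $\Theta$, apply step 1 once more and return $h$.

**Theorem 1.** *If $\mathcal E\le E$, then with probability at least $4/5$, ABK makes $O(E\log^3E)$ iterations and returns $h$ with $s_i(h)>0$ for all $i$.*

The proof of Theorem 1 is in Appendix A. The update is a randomized primal–dual step of the kind in [18], run in continuous time as in [19]. Sampling by square roots of curvatures comes from [20], and sampling by residuals appears in [21]. The additional point here is that the rates (5) follow the state. This lets the method handle an unbounded barrier without knowing which constraints are thin.

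**Lemma 2.** *ABK can be implemented in $\tilde O(\operatorname{nnz}(B)+dE)$ operations, with success probability at least $3/4$ when $\mathcal E\le E$. If $B=B_0T$, and $T^\top b$ and $TT^\top b$ are available for each row $b$ of $B_0$, then $\operatorname{nnz}(B)$ can be replaced by $\operatorname{nnz}(B_0)$.*

The proof of Lemma 2 is in Appendix B.

### E. Warm Start

ABK is started from a point close to $x$ along every $\hat a_j$. Assume (3), and put $K=\lceil\log_2n\rceil+1$. Call row $j$ *heavy* if $w_j>c/(KL)$, for a small constant $c$. Assign each other row independently and uniformly to one of $K$ batches. For $k=1,\dots,K$:

1. Put $\pi_j=1$ for heavy rows, $\pi_j=K$ for rows in batch $k$, and $\pi_j=0$ otherwise.
2. Put $\tilde q_j=q_j$ if $j$ is heavy or $k=1$. Otherwise put $\tilde q_j=p_j+2\operatorname{round}((q_j-p_j)/2)$, where $p_j=\langle a_j,x_{k-1}\rangle$.
3. Let $M_k=\sum_j\pi_jw_j\hat a_j\hat a_j^\top$. Compute $x_k$ within distance $1$ of $M_k^{-1}\sum_j\pi_j\tilde q_j\hat a_j$.

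**Proposition 1.** *Assume (2), (3) and $\|Ax\|_\infty\le n$. With probability at least $1-\delta$, this procedure uses $\tilde O(1)$ multiplications by $A$ and $A^\top$, and*

$$\max_j|\langle\hat a_j,x_K-x\rangle|\le CL^2.$$

The proof of Proposition 1 is in Appendix C.

## III. Inverse-Square Property: Theoretical Guarantees for Every Matrix

### A. Inverse-Square Property

Under (3), about $td$ walls pass within distance $t$ of the signal, for small $t$. The sum of their inverse squared distances from $x$ can therefore be of order $d^2$. The next theorem shows that a nearby point does much better. It needs only an upper bound on the probability of small distances.

**Theorem 2.** *Let $\hat a_1,\dots,\hat a_n\in\mathbb R^d$ be unit vectors, $n\ge d$, and let $w_j\ge0$ satisfy $\sum_jw_j\hat a_j\hat a_j^\top\preceq I$. Let $(\sigma_j,u_j)\in\{\pm1\}\times(0,\infty)$ be independent pairs with $\Pr(u_j\le t)\le w_jt$ for all $t>0$. With probability at least $1-\delta$, there is $\Delta\in\mathbb R^d$ such that the numbers $v_j=u_j+\sigma_j\langle\hat a_j,\Delta\rangle$ satisfy*

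$$\max_j|\langle\hat a_j,\Delta\rangle|\le\tfrac14,\qquad v_j\ge u_j/2\ \text{ for all }j,\qquad\sum_jv_j^{-2}\le CL^5d/\delta.$$

The proof of Theorem 2 is in Appendix D. The Gram matrix of the walls within distance $t$ has only $O(t^2d)$ small eigenvalues on average. Consequently, all but $\tilde O(t^2d)$ of these walls can be pushed away simultaneously, and each dyadic scale contributes $\tilde O(d)$ to the sum.

### B. Recovery Performance

**Theorem 3.** *Let $A$ be any matrix of rank $d$.*

*(a) In model (2), with probability at least $1-\delta$,*

$$\max_{x'\in\mathcal C}\|A(x'-x)\|_1\le\lambda\big(12d+4\log(1/\delta)\big).$$

*(b) In the one-bit model of Lemma 1, for every decoder $\hat x(r,\tau)$ there is an $x$ with $\|Ax\|_\infty\le\lambda$ such that $\|A(\hat x-x)\|_1\ge c\lambda d$ with probability at least $1/2$. Here $c>0$ is absolute.*

The proof of Theorem 3 is in Appendix E. Part (a) is a form of the finite volume property of [1] with no assumption on the distribution of the rows. For comparison, when all leverage scores are equal, least squares on $q$ has expected error of order $\lambda\sqrt{nd}$ in the same norm.

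## IV. Convergence Analysis of the Proposed Decoder

### A. Dithered Quantization

**Theorem 4.** *Let $A$ have rank $d$. Let $x$ be fixed, and let $q$ follow (2) with $\|Ax\|_\infty\le n\lambda$. This includes the one-bit model of Lemma 1. With probability at least $1-\delta$, the warm start followed by $O(\log(2/\delta))$ runs of ABK returns an interior point $\hat x$ of $\mathcal C$, and*

$$\|A(\hat x-x)\|_1\le C\lambda\big(d+\log(1/\delta)\big).$$

*The decoder makes $\tilde O(d/\sqrt\delta)$ row updates and uses*

$$\tilde O\big(\operatorname{nnz}(A)+d^2/\sqrt\delta\big)$$

*operations. If $A$ is $O(1)$-balanced, this is the total cost. Otherwise it is the cost after the preprocessing of Section II-C, which depends only on $A$.*

*Proof.* After preconditioning we may assume (3). A multiplication by $AT$ costs $O(\operatorname{nnz}(A)+d^2)$. Finitely many events below each fail with probability $O(\delta)$, and we rescale $\delta$ at the end.

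The cell has $2n$ walls $i=(j,\pm)$, with inward unit normals $\nu_i=\pm\hat a_j$. The signed distance of $x'$ from wall $i$ is

$$\operatorname{dist}_i(x')=\big(1\pm(\langle a_j,x'\rangle-q_j)\big)/w_j.$$

Write $u_i=\operatorname{dist}_i(x)$. The nearer wall of row $j$ lies at distance $(1-|\xi_j|)/w_j$, which is at most $t$ with probability at most $w_jt$. The farther wall lies at distance at least $1/w_j\ge1$.

Apply Theorem 2 to the nearer walls, and put $x^\circ=x+\Delta$. The distances of the farther walls change by at most $1/4$, so these walls add at most $4\sum_jw_j^2\le4d$ to the inverse-square sum. Hence

$$\operatorname{dist}_i(x^\circ)\ge u_i/2,\qquad\sum_i\operatorname{dist}_i(x^\circ)^{-2}\le CL^5d/\delta.\tag{6}$$

For either wall of row $j$,

$$\mathbb E\frac1{1+u_i}=\int_0^\infty\frac{\Pr(u_i\le t)}{(1+t)^2}\,dt\le w_j\log(1+n)+\frac1{1+n}.$$

The matrix Chernoff inequality [22], applied to the $n$ independent pairs of walls, and Proposition 1 give a deterministic $\eta=CL^2\ge1$ such that

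$$\sum_i\frac{\nu_i\nu_i^\top}{1+u_i}\preceq\eta I,\qquad|\operatorname{dist}_i(x_K)-u_i|\le\eta\ \text{ for all }i.\tag{7}$$

Define the computable quantities

$$m_i=\operatorname{dist}_i(x_K)^++2\eta,\qquad b_i=\frac{\nu_i}{\sqrt{\eta m_i}},\qquad s_i^0=\frac{\gamma\operatorname{dist}_i(x_K)}{\sqrt{\eta m_i}},\qquad\gamma=\delta^{-1/4}.$$

Then $u_i+\eta\le m_i\le u_i+3\eta$, so $\|B\|\le1$ by (7). With $h=\gamma(x'-x_K)$, we have

$$s_i(h)=\gamma\operatorname{dist}_i(x')/\sqrt{\eta m_i}.$$

We bound the energy by testing (4) at $h^\circ=\gamma(x^\circ-x_K)$.

- If $u_i\ge20\eta$, then $s_i^0>3$ and $s_i(h^\circ)>1$. Such a wall contributes nothing.
- Taking the trace in (7) shows that at most $21\eta^2d$ walls have $u_i<20\eta$. For each of them, $\phi(s_i(h^\circ))\le12\eta^2\gamma^{-2}\operatorname{dist}_i(x^\circ)^{-2}$.
- By (3), $\|x^\circ-x_K\|^2\le\varrho^2\sum_jw_j\langle\hat a_j,x^\circ-x_K\rangle^2\le C\eta^2d$.

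Together with (6), these bounds give

$$\mathcal E\le C\eta^2d\big(1+\gamma^2+\gamma^{-2}L^5/\delta\big)\le E:=CL^9d/\sqrt\delta.$$

Run ABK with this $E$, independently $O(\log(2/\delta))$ times. Check each output against all constraints, and return $\hat x=x_K+h/\gamma$ for one that passes. Theorem 1 and Lemma 2 give the success probability and the cost. Theorem 3(a) gives the error bound. ∎

### B. Linear Feasibility With Perturbed Right-Hand Sides

The running time is not a consequence of exact uniformity or of having two walls per row.

**Corollary 1.** *Let $A$ have unit rows and condition number $O(1)$. Let $b=Ax-u$, where the $u_j\in[0,U]$ are independent, $\Pr(u_j\le t)\le t$ for all $t>0$, and $\|Ax\|_\infty\le nU$. Given $U$, a solution of $Ax'\ge b$ can be found with probability at least $1-\delta$ in $\tilde O(Un^{3/2}d^{1/2}/\sqrt\delta)$ operations.*

*Proof.* Choose $w=cd/n$ so that $wA^\top A\preceq I$. Theorem 2, applied to $u_j/w$, gives a point $x^\circ=x+w\Delta$ with slacks $wv_j$. Richardson iteration for least squares gives $x_0$ with $\|x_0-x^\circ\|^2=O(U^2d)$. Take $B=\sqrt w\,A$ and $h=\gamma(x'-x_0)$. Then

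$$\mathcal E\le n+O(\gamma^2U^2d)+\tilde O\big(d/(\gamma^2w^3\delta)\big).$$

Balancing the last two terms gives $\mathcal E=\tilde O(Un^{3/2}d^{-1/2}/\sqrt\delta)$. Apply Lemma 2, with repetition as above. ∎

For $n=O(d)$ and constant $U$ and $\delta$, the cost is $\tilde O(d^2)$. An adversary may choose any such matrix and any right-hand side for which some point has bounded nonnegative slacks. It suffices that each constraint is then relaxed by an independent uniform amount in $[0,1]$.

## V. Discussion

Under uniform dithering, the matrix-dependent work in consistent reconstruction can be done once, before any signal arrives. Each signal is then decoded at the cost of a linear method, up to logarithms, with an error that is optimal for that matrix up to a constant. The preconditioner proposed in [1] is replaced by the Lewis preconditioner, and the projection rule by one that visits thin constraints more often.

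The results have the following limits. They concern a signal fixed before the thresholds are drawn, and they exclude pre-quantization noise and bit flips, which can make (1) infeasible. They require rank $d$ and do not exploit sparsity or low rank of the signal. We have not optimized the logarithmic factors, analyzed finite precision, or run numerical experiments. It remains open whether $\tilde O(1)$ least-squares solves, with no single-row updates, suffice for every matrix.

## Appendix A: Proof of Theorem 1

Let $h^*$ be the minimizer in (4), and put $s_i^*=s_i(h^*)$, $y_i^*=y(s_i^*)$ and $y_i=y(t_i)$. Optimality gives $h^*=B^\top y^*$. Since $\mathcal E\le E$,

$$\|h^*\|^2\le2E,\qquad s_i^*\ge\frac1{1+\sqrt{2E}}\ge\frac1{2E},\qquad\sum_i((s_i^0)^-)^2\le\|Bh^*\|^2\le2E.\tag{8}$$

The function $\phi$ is convex and $C^1$ on $(0,\infty)$. On $(0,1)$, its second derivative is decreasing and satisfies $s^{-4}\le\phi''(s)\le3s^{-4}$. Let $D(a,b)=\phi(a)-\phi(b)+y(b)(a-b)\ge0$ be its Bregman divergence.

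View ABK as a Markov process. Between jumps, $\dot h=B^\top y-h$, and row $i$ jumps at rate $\rho_i$. Stop the process at the first time $\zeta$ at which $R\ge\Lambda$. Before $\zeta$, we have $\sum_i\rho_i\le R<\Lambda$, so ABK simulates this process exactly. The stopped state is bounded, so Dynkin's formula applies. Let $\mathcal G$ denote the generator.

*Step 1: the rates are large enough.* Call row $i$ *idle* if $i\notin\mathcal I$ and $s_i(h)\ge1$. A jump of an idle row changes none of $h$, $f$, $t$. Every other row satisfies

$$\rho_i\ge10/t_i^2,\qquad\rho_i\ge3+4s_i(h)^-/t_i.\tag{9}$$

For $i\in\mathcal I$, this follows from (5) and

$$4s_i^-/t_i\le2/t_i^2+2(s_i^-)^2\le2/t_i^2+4\langle b_i,h\rangle^2+4((s_i^0)^-)^2.$$

For a non-idle $i\notin\mathcal I$, we have $t_i=1$ and $|\langle b_i,h\rangle|\ge2+s_i^-$, so $\rho_i\ge16+16s_i^-$.

The second inequality in (9) gives $\tilde t_i\ge3t_i/4$, where $\tilde t_i$ is the value proposed in step 4 for row $i$. For idle rows, define $\tilde t_i=1$ in what follows.

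*Step 2: one drift inequality.* For a fixed vector $\bar y\ge0$, let

$$F_{\bar y}=\tfrac12\|h-h^*\|^2+\sum_i\big(\phi(t_i)+\bar y_it_i\big).$$

Write $y_i'=y(\tilde t_i)$ and $\beta_i=D(t_i,\tilde t_i)$. We claim that

$$\mathcal GF_{\bar y}\le\langle h-h^*,B^\top\bar y-h\rangle+\sum_i\big[(y_i'-\bar y_i)(\tilde t_i-s_i^*)-9\beta_i\big].\tag{10}$$

The flow contributes the first term of (10) plus $\sum_i(y_i-\bar y_i)(s_i-s_i^*)$. For an idle row, the summand is at most $-\bar y_i(1-s_i^*)$, as required.

For any other row, drop the index $i$. Use $\|b\|\le1$ and $\rho(\tilde t-t)=s-\tilde t$, and note that clipping $\tilde t$ at $1$ cannot increase $F_{\bar y}$. The rate times the jump of $F_{\bar y}$ is then at most

$$\Delta y\,(s-s^*)+\frac{\Delta y^2}{2\rho}-(y'-\bar y)(s-\tilde t)-\rho\beta.$$

Adding the flow term $(y-\bar y)(s-s^*)$ gives

$$(y'-\bar y)(\tilde t-s^*)+\frac{\Delta y^2}{2\rho}-\rho\beta.$$

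Between $t$ and $\tilde t$ we have $\phi''\le M:=10/t^4$, and therefore $\Delta y^2\le2M\beta$. Since $\rho^2\ge10M$ and $\rho\ge10$, the last two terms sum to at most $-9\beta$. This proves (10).

*Step 3: contraction.* Take $\bar y=y^*$. Up to an additive constant, $F_{y^*}$ equals

$$V=\tfrac12\|h-h^*\|^2+\sum_iD(t_i,s_i^*).$$

For one row, put $G=(y^*-y')(\tilde t-s^*)$, so that $G\ge D(\tilde t,s^*)\ge0$. The three-point identity reads

$$D(t,s^*)=\beta+D(\tilde t,s^*)+X,\qquad X=(y^*-y')(t-\tilde t).$$

If $|t-\tilde t|\le|\tilde t-s^*|$, then $X\le G$. Otherwise, $X>0$ is possible in only two cases.

- If $t<\tilde t<s^*$, then $X>0$ forces $\tilde t<1$. Monotonicity of $\phi''$ gives $X\le\phi''(\tilde t)(\tilde t-t)^2\le2\beta$.
- If $s^*<\tilde t<t$, then $s^*\ge2\tilde t-t\ge t/2$. Hence $X\le48t^{-4}(t-\tilde t)^2\le96\beta$.

In all cases $D(t,s^*)\le2G+97\beta\le11(G+9\beta)$. Thus (10) yields $\mathcal GV\le-V/11$.

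Initially, $D(1,s_i^*)\le2\phi(s_i^*)/s_i^*$, so $V_0\le4E^2$ by (8). Therefore

$$\Pr\big(\zeta>\Theta,\ V_\Theta\ge1/(8E^2)\big)\le32E^4e^{-\Theta/11}=1/20.\tag{11}$$

If $V_\Theta<1/(8E^2)$, then $\|h-h^*\|<1/(2E)$, and all slacks are positive by (8).

*Step 4: the process is not stopped.* Take $\bar y=0$, and write $U=F_0$. For $s^*\le t\le1$,

$$y(t)(t-s^*)\le(1-s^*)^2/(s^*)^2=2\phi(s^*).$$

For other $t$, the left side is nonpositive. Also $\langle h-h^*,-h\rangle\le\|h^*\|^2/4$. So (10) gives $\mathcal GU\le2E$.

It follows that $U_{\theta\wedge\zeta}+2E(\Theta-\theta\wedge\zeta)$ is a nonnegative supermartingale on $[0,\Theta]$, with initial value at most $3E\Theta$. With probability at least $19/20$, we thus have $U\le60E\Theta$ throughout $[0,\Theta\wedge\zeta]$.

New rows enter $\mathcal I$ at total rate at most $4\|h\|^2\le16(U+E)$. The expected number of entries is at most $64E\Theta^2$. With probability at least $19/20$, it follows that $|\mathcal I|\le E+1280E\Theta^2$.

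On these two events, the inequality $1/t^2\le2+4\phi(t)$ and (8) give $R\le CE\Theta^2$ throughout $[0,\Theta\wedge\zeta]$. Taking $C_0>C$ forces $\zeta>\Theta$.

Finally, the Poisson process has at most $2\Lambda\Theta=O(E\log^3E)$ points with probability at least $19/20$. Combining these bounds with (11) proves the theorem. ∎

## Appendix B: Proof of Lemma 2

Cap the number of iterations at $2\Lambda\Theta$, and keep the $\alpha_i$ in a binary sum tree. Everything then costs $\tilde O(d)$ per iteration, apart from sampling according to $\langle b_i,h\rangle^2$. For this we use a standard combination of sketching and rejection, as in [14].

Arrange the rows in a binary tree of depth $H\le\lceil\log_2(2N)\rceil$. For each node $v$, let $B_v$ be the submatrix of its rows. Store $G_vB_v$, where $G_v$ is an independent Gaussian matrix with $k=C\log^3(2NE)$ rows and entries of variance $1/k$. Building all these sketches costs $\tilde O(\operatorname{nnz}(B))$.

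For a fixed $h$, all the estimates $\|G_vB_vh\|^2$ are within a factor $1\pm1/(4H)$ of $\|B_vh\|^2$, except with probability $(2NE)^{-10}$. Descend the tree, choosing children in proportion to these estimates. This costs $\tilde O(d)$. When $Bh\ne0$, it reaches row $i$ with a known probability

$$P_i\ge\frac{\langle b_i,h\rangle^2}{2\|Bh\|^2}\ge\frac{\langle b_i,h\rangle^2}{2\|h\|^2}.$$

Accept the row with probability $\langle b_i,h\rangle^2/(2\|h\|^2P_i)$. If $Bh=0$, return no row.

In step 3, call this routine with probability $8\|h\|^2/\Lambda$, and call the sum tree with probability $\sum_i\alpha_i/\Lambda$. When the estimates are accurate, row $i$ is selected with probability exactly $\rho_i/\Lambda$, whatever the sketches are.

The implementation can therefore be coupled with an ideal run that is independent of the sketches. They agree until the first inaccurate estimate. A union bound over the queries of the ideal run shows that they agree throughout with probability at least $19/20$, after increasing $k$ by a constant factor if necessary.

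If $B=B_0T$, sketch $B_0$ instead, and maintain $Th$ and $Tf$ together with $h$ and $f$. The stored vectors make each update cost $O(d)$. ∎

## Appendix C: Proof of Proposition 1

Each random summand of $M_k$ has norm at most $c/L$, and $\mathbb EM_k=W$. By the matrix Chernoff inequality [22], with probability at least $1-\delta/2$,

$$\tfrac12\varrho^{-2}I\preceq M_k\preceq2I\quad\text{for all }k.$$

Condition on such an assignment of batches. Richardson iteration then performs each solve with $O(L)$ multiplications.

Let $z=Ax$ and $\eta_k=\max_j|\langle\hat a_j,x_k-x\rangle|$. The error of the exact solution at stage $k$ is

$$M_k^{-1}\sum_j\pi_j(\tilde q_j-z_j)\hat a_j.$$

In particular, $\eta_1\le CKn$. For $k\ge2$, fix a row $l$ and put $g=M_k^{-1}\hat a_l$. Then $\|g\|\le C$ and $g^\top M_kg\le C$.

The heavy rows contribute $\sum\xi_j\langle\hat a_j,g\rangle$. Since

$$\sum_{j\text{ heavy}}\langle\hat a_j,g\rangle^2\le CKL\,g^\top M_kg,$$

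Hoeffding's inequality bounds this contribution by $CKL$, except with probability $\delta/(4nK)$.

The noise in batch $k$ is independent of $x_{k-1}$. Rounding a number after adding uniform noise on $[-1/2,1/2]$ is unbiased. Hence, given $x_{k-1}$, the variables $\tilde q_j-z_j$ in this batch are independent and centered. They are bounded by $2$, and their variances are at most $2|z_j-p_j|\le2w_j\eta_{k-1}$.

The contribution of the batch therefore has variance at most $2K\eta_{k-1}g^\top M_kg$, and its terms are bounded by $CK$. Bernstein's inequality bounds it by $C\sqrt{KL\eta_{k-1}}+CKL$, with the same failure probability.

A union bound over $l$ and $k$ gives $\eta_k\le\eta_{k-1}/2+CKL$ for all $k\ge2$. Thus $\eta_K\le CKL\le CL^2$. ∎

## Appendix D: Proof of Theorem 2

We use the following result of Cohen, Lee, Musco, Musco, Peng and Sidford [23].

**Reweighting lemma.** *Let $F$ be a $k$-dimensional subspace of $\mathbb R^J$, and let $\beta>0$. There is a diagonal matrix $\Omega$ with entries in $[0,1]$, at most $k/\beta$ of which differ from $1$, such that the orthogonal projection onto $\Omega F$ has all diagonal entries at most $\beta$.*

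*Step 1: one scale.* Fix $t\le1/2$, and recall that $w_j\le1$. Using extra randomness, enlarge the two events $\{u_j\le t,\ \sigma_j=\pm1\}$ to disjoint events of probability exactly $w_jt$ each. This defines independent symmetric variables $\epsilon_j\in\{0,\pm1\}$ such that

$$\Pr(\epsilon_j\ne0)=2w_jt,\qquad\epsilon_j=\sigma_j\ \text{ whenever }u_j\le t.$$

Let $J=\{j:\epsilon_j\ne0\}$. Given $J$, the signs $\epsilon=(\epsilon_j)_{j\in J}$ are independent and uniform.

Let $\hat A_J$ have rows $\hat a_j$, $j\in J$, and put $G=\hat A_J\hat A_J^\top$. Let $F$ be the span of the eigenvectors of $G$ with eigenvalue at most $1/2$. Since $G$ has unit diagonal,

$$\mathbb E\dim F\le4\,\mathbb E\|G-I\|_{\mathrm F}^2\le16t^2\sum_{j,l}w_jw_l\langle\hat a_j,\hat a_l\rangle^2\le16t^2d.\tag{12}$$

Apply the reweighting lemma with $\beta=1/(CL)$, and let $Q$ be the projection onto $\Omega F$. Both $\Omega$ and $Q$ depend only on $J$. Put

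$$g=\Omega(I-Q)\epsilon,\qquad\Delta_t=\hat A_J^\dagger g.$$

The vector $g$ is orthogonal to $F$. Hence $\hat A_J\Delta_t=g$, and the linear map $\epsilon\mapsto\Delta_t$ has norm at most $\sqrt2$. By Hoeffding's inequality, except with probability $(\delta/n)^4$,

$$|\langle\hat a_l,\Delta_t\rangle|\le\Gamma:=C\sqrt L\quad(l\in[n]),\qquad|(Q\epsilon)_j|\le\tfrac12\quad(j\in J).$$

The second bound implies $\epsilon_j\langle\hat a_j,\Delta_t\rangle\ge\Omega_{jj}/2$ for all $j\in J$.

Call $j$ *exceptional at scale $t$* if $j\in J$ and $\Omega_{jj}\ne1$. By (12), the number $N_t$ of such indices satisfies $\mathbb EN_t\le16t^2d/\beta$.

Now consider the displacement $t\Delta_t/(2\Gamma)$. It changes every $u_j$ by at most $t/2$, and it does not decrease any $u_j\le t$. The new distances therefore satisfy

$$v_j^{(t)}\ge u_j/2\ \text{ for all }j,\qquad v_j^{(t)}\ge t/(4\Gamma)\ \text{ unless }j\text{ is exceptional}.\tag{13}$$

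*Step 2: averaging the scales.* Take $t_k=2^{-k}$ for $k=1,\dots,K$, where $K=O(L)$ is the least integer with $16t_K^2d\le\delta/3$. By (12), there is no exceptional index at the last scale, with probability at least $1-\delta/3$. The Hoeffding bounds hold at all scales with probability at least $1-\delta/3$.

Let $\Delta$ be the average of the $K$ displacements. The first two conclusions of the theorem follow from Step 1.

Put $H=8\Gamma K$. For each $j$, consider the first scale $k$ at which $j$ is not exceptional. If $k=1$, then (13) gives $v_j\ge\max\{1/H,u_j/2\}$. If $k>1$, then $j$ is exceptional at scale $t_{k-1}$, and $v_j\ge t_{k-1}/H$. Consequently,

$$\sum_jv_j^{-2}\le\sum_j\min\{H^2,4u_j^{-2}\}+H^2\sum_{k=1}^KN_{t_k}/t_k^2.$$

The right side has expectation at most

$$4H\sum_jw_j+16H^2Kd/\beta\le CL^5d.$$

Markov's inequality, with failure probability $\delta/3$, completes the proof. ∎

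## Appendix E: Proof of Theorem 3

Both statements are invariant under invertible changes of coordinates. By [16], we may assume $W=I$ and $\lambda=1$. Then $\sum_jw_j=d$. Ball's form of the Brascamp–Lieb inequality [24] states that, in this position,

$$\int\prod_jf(\langle\hat a_j,h\rangle)^{w_j}\,dh\le\Big(\int f\Big)^d$$

for every nonnegative integrable $f$. In particular, for $\kappa>0$,

$$\int e^{-\kappa\|Ah\|_1}\,dh\le(2/\kappa)^d.\tag{14}$$

*Part (a).* The set $\mathcal C-x$ is a bounded polytope, so $\|Ah\|_1$ attains its maximum there at a vertex. We count vertices as in the theory of Poisson zero cells [25].

A vertex solves $\langle a_j,h\rangle=\xi_j\pm1$ for $j$ in a set $S$ of $d$ linearly independent rows. The two points $\xi_j\pm1$ have total intensity $1/2$ on $[-2,2]$. Each remaining constraint holds at $h$ with probability $(1-|\langle a_j,h\rangle|/2)^+$. We use the bounds

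$$\mathbb 1_{\{|s|\le2\}}\le e^{1-|s|/2},\qquad(1-|s|/2)^+\le e^{-|s|/2}.$$

A change of variables then gives

$$\mathbb E\sum_{h\text{ vertex}}e^{\|Ah\|_1/4}\le(e/2)^d\sum_{|S|=d}|\det A_S|\int e^{-\|Ah\|_1/4}\,dh.$$

Write $w^S=\prod_{j\in S}w_j$. By Cauchy–Schwarz and Cauchy–Binet,

$$\sum_S|\det A_S|\le\Big(\sum_Sw^S\Big)^{1/2}\Big(\sum_Sw^S(\det\hat A_S)^2\Big)^{1/2}\le(d^d/d!)^{1/2}(\det W)^{1/2}\le e^{d/2}.$$

By (14), the expected sum is at most $(4e^{3/2})^d\le e^{3d}$. Markov's inequality proves (a).

*Part (b).* Draw $x$ from $N(0,I)$ conditioned on $\|Ax\|_\infty\le1$. The Khatri–Šidák inequality [26] states that a symmetric convex set and a symmetric slab are positively correlated under Gaussian measure. Let $Z$ be a standard normal variable. The inequality has two consequences.

First, the conditioning event has probability at least $\prod_j\Pr(w_j|Z|\le1)\ge e^{-Cd}$. So the prior density is at most $e^{Cd}$.

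Second, under the prior, $\langle a_j,x\rangle$ is symmetric and $\Pr(|\langle a_j,x\rangle|>s)\le\Pr(w_j|Z|>s)$. With $H_2$ denoting binary entropy, this gives

$$H(r_j\mid\tau_j)\le\frac12\int_{\mathbb R}H_2\big(\Pr(w_jZ>|\tau|)\big)\,d\tau\le Cw_j.$$

Hence $I(x;r,\tau)\le Cd$.

By (14), the set $\{h:\|Ah\|_1\le cd\}$ has volume at most $(2cd)^d/d!\le(2ec)^d$. Each of its translates therefore has prior probability at most $p=(Cc)^d$. Fano's inequality gives

$$\Pr\big(\|A(\hat x-x)\|_1\le cd\big)\le\frac{Cd+\log2}{\log(1/p)}\le\frac12$$

for a sufficiently small absolute constant $c$. Some $x$ in the support of the prior thus satisfies (b). ∎
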